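\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}{\mathbf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title[The number of maxima in the Kearns--Saul inequality]{The number of maxima in the Kearns--Saul inequality for Poisson-binomial distributions}
\author{Claude}
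\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The best constant in the Kearns--Saul inequality for a sum $X$ of $n$ independent centred Bernoulli variables is the maximum of $t^{-2}\log\E\ee^{tX}$. We show that this function has at most $n$ local maxima and can have $n$ global ones. For at most $n$ summands with log-odds in $[-L,L]$, where $0<L\leq\sqrt{n/\log n}$, the largest possible number of maxima, local or global, is $(n-4\rho\log\rho)_++O(\rho)$ with $\rho=n/(2L)$. For success probabilities in $[n^{-\gamma},1-n^{-\gamma}]$ and fixed $\gamma>0$ this equals $(1-2/\gamma)_+\,n+o(n)$.
\end{abstract}

\maketitle

\section{Introduction and main results}
Let $\vec p=(p_1,\ldots,p_n)\in(0,1)^n$, and let $X_1,\ldots,X_n$ be independent random variables such that $X_i$ equals $1-p_i$ with probability $p_i$ and $-p_i$ otherwise. Their sum $X$ has a centred, or generalised, Poisson-binomial distribution. We put
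\begin{equation}
\label{eq-g}
\Lambda_{\vec p}(t)=\log\E\ee^{tX},\qquad g_{\vec p}(t)=\frac{\Lambda_{\vec p}(t)}{t^2},\qquad t\in\R,
\end{equation}
where $g_{\vec p}(0)$ is defined by continuity. The function $g_{\vec p}$ is real-analytic and positive, and it tends to zero at $\pm\infty$. Its maximum $\kappa(\vec p)$ is the smallest constant for which
\begin{equation}
\label{eq-KS}
\E\ee^{tX}\leq\exp\left[\kappa(\vec p)\,t^2\right],\qquad t\in\R.
\end{equation}
For $n=1$ this is the inequality of Kearns and Saul \cite{KS}, with $\kappa(p)=(1-2p)/(4\log[(1-p)/p])$; proofs are given in \cite{BK,BM}. Answering a question from \cite{BK}, Schlemm \cite{Schlemm} showed that $g_p$ is strictly unimodal, see also \cite{AMN}. For $n=2$ he characterised the parameters for which unimodality persists and found $\kappa(\vec p)$ for them in closed form. The best constant for general laws on three equally spaced points is studied in \cite{AMA}.

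As an obstacle to treating $n>2$, the paper \cite{Schlemm} points to the growing number of critical points of $g_{\vec p}$. Our purpose is to find the best bounds that can replace unimodality for general $n$. When we count maxima, we count the points at which they are attained. Without restrictions on the parameters the answer is simple.

\begin{theorem}
\label{thm-free}
For every $\vec p\in(0,1)^n$ the function $g_{\vec p}$ has at most $n$ local maxima. For every $n\geq1$ there exists $\vec p\in(0,1)^n$ such that $g_{\vec p}$ has $n$ global maxima.
\end{theorem}

The examples behind Theorem~\ref{thm-free} have parameters extremely close to zero, and one may hope for a much better bound once these are excluded. For $0<\eps<1/2$, consider all vectors $\vec p$ with at most $n$ entries, each of them in $[\eps,1-\eps]$. Let $M(n,\eps)$ be the largest number of local maxima of $g_{\vec p}$ among these vectors, and let $M^*(n,\eps)$ be the largest number of global maxima. Our main result determines both. We write $x_+=\max\{x,0\}$.

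\begin{theorem}
\label{thm-main}
There is an absolute constant $C$ with the following property. Let $n\geq2$ and $0<\eps<1/2$, and put
\begin{equation*}
L=\log\frac{1-\eps}{\eps},\qquad\rho=\frac{n}{2L}.
\end{equation*}
If $L\leq\sqrt{n/\log n}$, then
\begin{equation}
\label{eq-main}
(n-4\rho\log\rho)_+-C\rho\;\leq\;M^*(n,\eps)\;\leq\;M(n,\eps)\;\leq\;(n-4\rho\log\rho)_++C\rho.
\end{equation}
\end{theorem}

For larger $L$, monotonicity in $\eps$ and Theorem~\ref{thm-free} show that both quantities equal $n-O(n^{1/2}\log^{3/2}n)$. Our value of $C$ is large, so the theorem is informative only for large $n$. In the examples which give the lower bound, the log-odds of the parameters fill $[-L,L]$ with about $\rho$ points per unit length. There is one global maximum for each summand, except in two end zones of length $2\log\rho+O(1)$. The upper bound says that no choice of parameters avoids this loss. On the polynomial scale the result is a transition at $\eps=n^{-2}$.

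\begin{corollary}
\label{cor-power}
Fix $\gamma>0$, and consider sums of at most $n$ terms with parameters in $[n^{-\gamma},1-n^{-\gamma}]$. As $n\to\infty$, the largest possible number of points at which \eqref{eq-KS} is an equality is $O(n/\log n)$ if $\gamma<2$, and
\begin{equation}
\label{eq-power}
\left(1-\frac2\gamma\right)n+\frac{2n\log\log n}{\gamma\log n}+O\left(\frac{n}{\log n}\right)
\end{equation}
if $\gamma\geq2$. The same holds for the largest possible number of local maxima of $g_{\vec p}$. The implied constants may depend on $\gamma$.
\end{corollary}
\begin{proof}
Equality holds in \eqref{eq-KS} exactly at $t=0$ and at the global maxima of $g_{\vec p}$. For $\eps=n^{-\gamma}$ we have $L=\gamma\log n+o(1)$, so that $\rho=O(n/\log n)$ and $\log\rho=\log n-\log\log n+O(1)$. Hence $n-4\rho\log\rho$ is of the form \eqref{eq-power}, which is eventually negative if $\gamma<2$ and eventually positive if $\gamma\geq2$. Now apply Theorem~\ref{thm-main}.
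\end{proof}

Since $\Lambda_{\vec p}''$ is a sum of translates of the logistic density, the closest earlier results, apart from \cite{Schlemm}, concern the modes of mixtures. A mixture of $n$ Gaussian densities of variance one has at most $n$ modes \cite{Silverman}; the first half of Theorem~\ref{thm-free} is a counterpart of this fact. If the centres lie in $[-L,L]$, then the largest number of modes has order $L^2$. Here the upper bound comes from Jensen's formula \cite{DYPS,PW}, and the lower bound of Kashyap and Krishnapur \cite{KK} from equally spaced centres and Poisson summation. We borrow both ideas. Those results determine an order of magnitude when the weights and the number of components are free. In Theorem~\ref{thm-main} every summand has weight one, and the number of summands and their range are restricted together.

Our examples start from the discrete Gaussian distribution, which is sub-Gaussian \cite{CKS} and, by Jacobi's triple product, an infinite Bernoulli sum \cite{SV}. Merely truncating this sum, as in \cite{KK}, is of no use in the range of Theorem~\ref{thm-main}: the error decays only exponentially with the distance from $\pm L$, whereas the oscillation to be preserved has size $\ee^{-2\pi^2\rho}$. We compensate for the discarded summands by moving some of the remaining ones.

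Two questions are left open by our arguments.
\begin{problem}
Find the term of order $\rho$ in \eqref{eq-main}, and decide whether it is the same for $M$ and $M^*$.
\end{problem}
\begin{problem}
How small must $\eps$ be in order that $M(n,\eps)=n$, or that $M^*(n,\eps)=n$?
\end{problem}

\section{Proof for unrestricted parameters}
We describe a parameter $p$ by its log-odds $a=\log[(1-p)/p]$, so that $p\in[\eps,1-\eps]$ is equivalent to $|a|\leq L$. The corresponding summand contributes
\begin{equation}
\label{eq-lambda}
\lambda_a(t)=\log\left(1+\ee^{t-a}\right)-\log\left(1+\ee^{-a}\right)-\frac{t}{1+\ee^a}
\end{equation}
to $\Lambda_{\vec p}$. Let $\sigma(x)=1/(1+\ee^{-x})$. We have
\begin{equation}
\label{eq-sigma}
\sigma'(x)=\frac{1}{2+2\cosh x}\leq\ee^{-|x|},\qquad\sigma''(x)=-\sigma'(x)\tanh(x/2).
\end{equation}
The function
\begin{equation*}
V(t)=\Lambda_{\vec p}''(t)=\sum_i\sigma'(t-a_i)
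\end{equation*}
therefore satisfies $|V'|\leq V$, and its integral is the number of summands. Moreover $V'(t)=W(\ee^t)$, where
\begin{equation*}
W(x)=\sum_i\frac{\ee^{a_i}x\,(\ee^{a_i}-x)}{(x+\ee^{a_i})^3}.
\end{equation*}
On the negative axis this rational function is given by
\begin{equation}
\label{eq-U}
U(r):=W(-\ee^r)=\sum_iu(r-a_i),\qquad u(r)=\sigma'(r)\coth^3(r/2)=\operatorname{sgn}(r)\sum_{k\geq1}k^2\ee^{-k|r|}.
\end{equation}
Let $\alpha_1<\ldots<\alpha_d$ be the distinct values among the $a_i$, and let $Z$ be the number of real zeros of $V'$. Zeros are always counted with multiplicity.

\begin{lemma}
\label{lemma-zeros}
We have $W(x)=xQ(x)/\prod_{k=1}^d(x+\ee^{\alpha_k})^3$, where $Q$ is a polynomial of degree $3d-2$ with $Q(0)\neq0$. For each $1\leq k<d$ there is $r_k\in(\alpha_k,\alpha_{k+1})$ with $Q(-\ee^{r_k})=0$. If $g_{\vec p}$ has $m$ local maxima, then
\begin{equation*}
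2m-1\leq Z\leq2d-1.
\end{equation*}
\end{lemma}
\begin{proof}
The form of $W$ follows from the fact that $W(x)/x$ has a positive limit at $0$ and $xW(x)$ has a negative limit at $\infty$. By \eqref{eq-U}, the function $U$ decreases from $+\infty$ to $-\infty$ on each interval $(\alpha_k,\alpha_{k+1})$. This gives the $d-1$ negative zeros of $Q$ and leaves at most $2d-1$ positive ones.

Following \cite{Schlemm}, we next consider $f(t)=t^3g_{\vec p}'(t)=t\Lambda_{\vec p}'(t)-2\Lambda_{\vec p}(t)$. Its second derivative $tV'(t)$ has $Z+1$ real zeros. By Rolle's theorem $f$ has at most $Z+3$ real zeros, so $g_{\vec p}'$ has at most $Z$. Between two local maxima there is a local minimum, whence $2m-1\leq Z$.
\end{proof}

To make several maxima equal we use the Poincar\'e--Miranda theorem \cite{Kulpa}. It states that continuous real functions $\Phi_1,\ldots,\Phi_N$ on a compact box in $\R^N$ have a common zero if, for every $j$, the function $\Phi_j$ is positive on one of the two faces on which the $j$th coordinate is extreme, and negative on the other.

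\begin{proof}[Proof of Theorem~\ref{thm-free}]
The upper bound is contained in Lemma~\ref{lemma-zeros}. For the example, let $s_0=0$, let $s_k$ range over $[k^2-1/16,k^2+1/16]$ for $1\leq k\leq n$, and take $a_k=R(s_k-s_{k-1})$ with $R>0$. Then $|a_k/R-(2k-1)|\leq1/8$. For $\tau\in I_k=[2k-1/2,2k+1/2]$, formula \eqref{eq-lambda} gives
\begin{equation*}
\lim_{R\to\infty}R\,g_{\vec p}(R\tau)=\frac1{\tau^2}\sum_{i=1}^n(\tau-s_i+s_{i-1})_+=\frac{k\tau-s_k}{\tau^2},
\end{equation*}
uniformly in $\tau$ and in $s_1,\ldots,s_n$. The limit attains its maximum $k^2/(4s_k)$ only at $\tau=2s_k/k$, which is within $1/8$ of $2k$. Consequently, for a sufficiently large $R$, the maximum in
\begin{equation*}
\Phi_k(s_1,\ldots,s_n)=\max_{\tau\in I_k}R\,g_{\vec p}(R\tau)-\frac14
\end{equation*}
is always attained in the interior of $I_k$, and $\Phi_k$ is positive for $s_k=k^2-1/16$ and negative for $s_k=k^2+1/16$. At a common zero of the $\Phi_k$, the function $g_{\vec p}$ has $n$ local maxima of the same height. It has no others, so they are global.
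\end{proof}

\section{Proof of the upper bound for restricted parameters}
In this section $n\geq2$, the vector $\vec p$ has at most $n$ entries, and all implied constants are absolute. Let $t_1,\ldots,t_Z$ be the real zeros of $V'$. We measure their local density by
\begin{equation*}
\beta(s)=\frac14\sum_{j=1}^Z\sigma'\left(\frac{s-t_j}{2}\right),
\end{equation*}
which satisfies
\begin{equation}
\label{eq-beta}
\int_\R\beta=\frac Z2,\qquad|\beta'|\leq\frac\beta2.
\end{equation}
The proof rests on two pointwise estimates. The first is a local form of the inequality $Z<2n$.

\begin{lemma}
\label{lemma-density}
We have $\beta(s)\leq V(s)+O(\log n)$, uniformly in $s\in\R$.
\end{lemma}
\begin{proof}
We begin by showing that, for every interval $I$ of length one,
\begin{equation}
\label{eq-logU}
\int_I\left|\log\frac{|U(r)|}{V(r)}\right|\dd r=O(\log n).
\end{equation}
Let $\tau\geq8$. By \eqref{eq-U} and the bound $|\coth(r/2)|\leq1+2/|r|$, the inequality $|U(r)|>\tau V(r)$ forces $r$ to lie within $4\tau^{-1/3}$ of some $a_i$. It thus holds on a set of measure at most $8n\tau^{-1/3}$. The series in \eqref{eq-U} shows that $-U'\geq V$ away from the poles. These cut $I$ into at most $n+1$ intervals, and $\max_IV\leq\ee\min_IV$. Hence $|U|<V/\tau$ holds on a subset of $I$ of measure at most $2\ee(n+1)/\tau$. Altogether, the integrand in \eqref{eq-logU} exceeds $x>0$ on a set of measure $O(\min\{1,n\ee^{-x/3}\})$, and integration over $x$ proves \eqref{eq-logU}.

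Now put
\begin{equation*}
P(x)=\frac{1}{2\pi\cosh(x/2)},\qquad H(s)=\int_\R P(s-r)\log|U(r)|\,\dd r.
\end{equation*}
Since $\int P''=0$, $|P''|\leq P$ and $|\log V(r)-\log V(s)|\leq|r-s|$, we obtain from \eqref{eq-logU} that
\begin{equation}
\label{eq-H}
|H''(s)|\leq\int_\R P(s-r)\left|\log\frac{|U(r)|}{V(s)}\right|\dd r=O(\log n).
\end{equation}

We can also compute $H$ exactly. For $\re\zeta\geq0$, the Poisson formula for $z\mapsto\log|z+\zeta|$ in the right half-plane, evaluated at $\ee^{s/2}$ and with the boundary parametrised as $\pm\mathrm{i}\ee^{r/2}$, reads
\begin{equation*}
\int_\R P(s-r)\log\left|\ee^r+\zeta^2\right|\dd r=2\log\left|\ee^{s/2}+\zeta\right|.
\end{equation*}
Write the complex zeros of $Q$ as $\zeta_j^2$ with $\re\zeta_j\geq0$. The factorisation in Lemma~\ref{lemma-zeros} yields
\begin{equation*}
H(s)=\text{const}+s+2\sum_{j=1}^{3d-2}\log\left|\ee^{s/2}+\zeta_j\right|-3\sum_{k=1}^d\log\left(\ee^s+\ee^{\alpha_k}\right),
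\end{equation*}
and therefore
\begin{equation*}
H''(s)=\frac12\sum_{j=1}^{3d-2}\re\frac{1}{2+\zeta_j\ee^{-s/2}+\zeta_j^{-1}\ee^{s/2}}-3\sum_{k=1}^d\sigma'(s-\alpha_k).
\end{equation*}
Every zero of $Q$ makes a positive contribution, because the denominators have positive real part. The zero $\ee^{t_j}$ contributes $\frac12\sigma'((s-t_j)/2)$, and the zero $-\ee^{r_k}$ contributes $\sigma'(s-r_k)$. The $r_k$ interlace the $\alpha_k$, and $\sigma'$ has maximum $1/4$ and total variation $1/2$, so $\sum_k\sigma'(s-r_k)\geq\sum_k\sigma'(s-\alpha_k)-1$. It follows that
\begin{equation*}
H''(s)\geq2\beta(s)-2\sum_{k=1}^d\sigma'(s-\alpha_k)-1\geq2\beta(s)-2V(s)-1.
\end{equation*}
Comparison with \eqref{eq-H} completes the proof.
\end{proof}

The second estimate says that $V$ is nearly constant wherever $\beta$ is large. It is a quantitative form of the classical observation, see \cite{SS}, that the zeros on a radius of a function of moderate growth in the disc satisfy the Blaschke condition.

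\begin{lemma}
\label{lemma-flat}
We have $|V'(s)|\leq2^{22}\,V(s)\,\ee^{-4\beta(s)}$ for all $s\in\R$.
\end{lemma}
\begin{proof}
We may assume that $V'(s)\neq0$. The map $t(z)=s+2\log[(1+z)/(1-z)]$ takes the unit disc onto the strip $|\im t|<\pi$, in which $V$ is analytic. For real $a$ and $q=\sigma(s-a)$ we have
\begin{equation*}
\sigma(t(z)-a)=\frac{q(1+z)^2}{q(1+z)^2+(1-q)(1-z)^2}.
\end{equation*}
The denominator equals $z^2+2(2q-1)z+1$. Its zeros lie on the unit circle, so its modulus is at least $(1-|z|)^2$. From $\sigma''=\sigma(1-\sigma)(1-2\sigma)$ we get $|\sigma''(t(z)-a)|\leq16q(1-q)(1-|z|)^{-6}$. Since $q(1-q)=\sigma'(s-a)$, summation gives
\begin{equation*}
|V'(t(z))|\leq16\,V(s)\,(1-|z|)^{-6}.
\end{equation*}

The polynomial $\varphi(w)=w(1+w^2)/2$ maps the disc into itself. It satisfies $|\varphi(w)|^2\leq1-(\im w)^2$, and so $1-|\varphi(w)|\geq(\im w)^2/2$. It also maps $(-1,1)$ onto itself, with $|\varphi(w)|\geq w^2$ there. Each $t_j$ thus gives a real zero $w_j$ of $V'(t(\varphi(w)))$ with
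\begin{equation*}
w_j^4\leq\tanh^2\left(\frac{t_j-s}{4}\right)=1-4\sigma'\left(\frac{s-t_j}{2}\right).
\end{equation*}
In particular $\sum_j\log|w_j|\leq-4\beta(s)$. We apply Jensen's formula to $V'(t(\varphi(w)))$ on circles whose radii tend to one, and find
\begin{equation*}
\log|V'(s)|\leq\log(16V(s))-\frac{6}{2\pi}\int_0^{2\pi}\log\frac{\sin^2\theta}{2}\,\dd\theta-4\beta(s)=\log\left(2^{22}V(s)\right)-4\beta(s).\qedhere
\end{equation*}
\end{proof}

By \eqref{eq-beta}, the density $\beta$ needs a distance of at least $2\log\rho$ to fall from $\rho$ to $1$. By Lemma~\ref{lemma-flat}, the function $V$ cannot fall along with it, and this produces the loss in \eqref{eq-main}. The next proof makes the argument precise.

\begin{proposition}
\label{prop-upper}
Let $n$ be sufficiently large, $\log n\leq L\leq\sqrt{n/\log n}$ and $\rho=n/(2L)$. If all $a_i$ lie in $[-L,L]$, then $Z/2\leq(n-4\rho\log\rho)_++O(\rho)$.
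\end{proposition}
\begin{proof}
By \eqref{eq-sigma} all $t_j$ lie in $[-L,L]$. Since $1-\sigma(x)\leq2\sigma'(x)$ for $x\geq0$, this implies
\begin{equation}
\label{eq-tail}
\int_{|s|>x}\beta(s)\,\dd s\leq4\beta(x)+4\beta(-x),\qquad x\geq L.
\end{equation}

Suppose first that $\beta<\rho$ everywhere. At the points $\pm(L+1)$ we have $|V'|\geq V\tanh(1/2)$, so Lemma~\ref{lemma-flat} gives $\beta\leq5$ there. By \eqref{eq-beta}, $\beta(s)\leq5\ee^{(L+1-|s|)/2}$ for $|s|\leq L+1$. The points of this interval which are within $2\log\rho$ of an endpoint therefore contribute at most $20\rho$ to $\int\beta$. Using $\beta<\rho$ on the rest of the interval and \eqref{eq-tail} outside it, we obtain
\begin{equation*}
Z/2\leq\rho\,(2L+2-4\log\rho)_++20\rho+40,
\end{equation*}
which is of the required form.

Otherwise $\beta(s_0)=\rho$ for some $s_0$. Put $A=2^{23}$. By Lemma~\ref{lemma-density} there is a positive number $K=O(\log n)$ such that $G=V+K-\beta$ is at least $A$ everywhere. Consider
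\begin{equation*}
\Psi=2(V+K)\log\left(1+\frac\beta A\right)-2\beta,\qquad\Psi'=\frac{2\beta'}{A+\beta}\,(G-A)+2V'\log\left(1+\frac\beta A\right).
\end{equation*}
By \eqref{eq-beta}, the first term of $\Psi'$ has modulus at most $G\beta/(1+\beta)$. By Lemma~\ref{lemma-flat} and the inequality $V\leq G+\beta\leq G(1+\beta)$, the second has modulus at most
\begin{equation*}
V\beta\,\ee^{-4\beta}\leq G\,\beta(1+\beta)\,\ee^{-4\beta}\leq\frac{G}{1+\beta}.
\end{equation*}
Hence $|\Psi'|\leq G$. For $|s|\geq3L$ we have $V(s)\leq n\ee^{-2L}\leq1$ and $\beta(s)\leq n\ee^{-L}\leq1$. Thus $|s_0|<3L$ and $\Psi(\pm3L)\leq2K+2$, whereas $\Psi(s_0)\geq2\rho\log(\rho/A)-2\rho$. It follows that
\begin{equation*}
n+6KL-\int_{-3L}^{3L}\beta\geq\int_{-3L}^{3L}G\geq2\Psi(s_0)-\Psi(3L)-\Psi(-3L)\geq4\rho\log\rho-O(\rho+K).
\end{equation*}
By \eqref{eq-tail} the set $|s|>3L$ contributes at most $8$ to $\int\beta$. Finally, $KL=O(\rho)$ because $L^2\log n\leq n$, and so $Z/2\leq n-4\rho\log\rho+O(\rho)$.
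\end{proof}

\section{Proof of the lower bound for restricted parameters}
Until the final proof, $\rho$ is any real number exceeding a sufficiently large absolute constant, and $L$ is such that
\begin{equation}
\label{eq-standing}
L\leq\rho,\qquad T:=L-2\log\rho-2600\geq1.
\end{equation}
We put
\begin{equation*}
h=1/\rho,\qquad\eta=\ee^{-50\rho},\qquad a_k=(k+1/2)h,\quad k\geq0.
\end{equation*}
The summands will come in pairs with log-odds $\pm a$. The contribution of such a pair to $\Lambda_{\vec p}$ is
\begin{equation}
\label{eq-pair}
\phi_a(t)=\lambda_a(t)+\lambda_{-a}(t)=\log\frac{\cosh t+\cosh a}{1+\cosh a}.
\end{equation}
We first recall what happens when all the $a_k$ are used.

\begin{lemma}
\label{lemma-theta}
The function $\Theta(t)=\sum_{k\geq0}\phi_{a_k}(t)-\rho t^2/2$ vanishes on $h\Z$ and satisfies
\begin{equation*}
\Theta(t)\leq-\ee^{-20\rho}\dist(t,h\Z)^2,\qquad t\in\R.
\end{equation*}
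\end{lemma}
\begin{proof}
Jacobi's triple product and Poisson summation show that, up to positive factors independent of $t$, the three functions
\begin{equation*}
\prod_{k\geq0}\left(1+\ee^{t-a_k}\right)\left(1+\ee^{-t-a_k}\right),\qquad\sum_{j\in\Z}\ee^{jt-hj^2/2},\qquad\ee^{\rho t^2/2}\,\vartheta(t)
\end{equation*}
coincide, where $\vartheta(t)=1+2\sum_{l\geq1}\ee^{-2\pi^2\rho l^2}\cos(2\pi l\rho t)$. Therefore $\Theta(t)=\log[\vartheta(t)/\vartheta(0)]$. Since $\vartheta(0)\leq2$, this is at most $-\ee^{-2\pi^2\rho}(1-\cos2\pi\rho t)$, and $1-\cos2\pi\rho t\geq8\rho^2\dist(t,h\Z)^2$.
\end{proof}

To remove the pairs with $a_k>L$ we need a stable way of extrapolating to the origin. Let $J$ be the set of odd positive integers $j\leq\rho/24$, so that $|J|\geq\rho/50$. For $j\in J$ define
\begin{equation*}
I_j=\left\{y>0:\left|\log(y/j^2)\right|\leq\frac1{24j}\right\},\qquad I_j^*=\left\{y>0:\left|\log(y/j^2)\right|<\frac1{12j}\right\}.
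\end{equation*}
These intervals are contained in $[1/2,\rho^2]$, and the distance from $I_j$ to the complement of $I_j^*$ is at least $j/30$.

\begin{lemma}
\label{lemma-lagrange}
The intervals $I_j^*$ are disjoint. If $\vec u=(u_j)_{j\in J}$ with $u_j\in I_j^*$, then the Lagrange polynomials
\begin{equation*}
\ell_j(v;\vec u)=\prod_{l\in J\setminus\{j\}}\frac{u_l-v}{u_l-u_j}
\end{equation*}
satisfy $|\ell_j(v;\vec u)|\leq4$ for $0\leq v\leq1/2$.
\end{lemma}
\begin{proof}
Fix $j$. For $l\neq j$ we have $u_j/u_l=\ee^\theta j^2/l^2$ with $|\ee^\theta-1|\leq2|\theta|\leq(j+l)/(6jl)$. Hence
\begin{equation*}
\left|1-\frac{u_j}{u_l}\right|\geq\left|1-\frac{j^2}{l^2}\right|(1-x_l),\qquad x_l=\frac{j}{6l\,|l-j|}\leq\frac13,
\end{equation*}
and in particular $u_j\neq u_l$. By partial fractions, the sum of $x_l$ over all positive integers $l\neq j$ is at most $\frac12\sum_{k=1}^j1/k\leq\frac12(1+\log j)$. Thus $\prod_l(1-x_l)\geq\exp(-2\sum_lx_l)\geq1/(\ee j)$. The product formula for $\cos(\pi z/2)$ shows that the product of $|1-j^2/l^2|$ over all odd positive $l\neq j$ is $\pi j/4$. Its factors with $l\notin J$ are less than one. Therefore
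\begin{equation*}
|\ell_j(v;\vec u)|\leq\prod_{l\in J\setminus\{j\}}\left|1-\frac{u_j}{u_l}\right|^{-1}\leq\frac{4}{\pi j}\cdot\ee j<4.\qedhere
\end{equation*}
\end{proof}

In the following truncation it is important that the error has a fixed sign on the whole line, since we want the maxima to be global.

\begin{proposition}
\label{prop-truncate}
There exist numbers $a_k'\in(0,L]$, one for each $k$ with $a_k\leq L$, such that $a_k'=a_k$ whenever $a_k\leq T$, and such that
\begin{equation*}
\Delta(t)=\sum_{k\geq0}\phi_{a_k}(t)-\sum_{k:\,a_k\leq L}\phi_{a_k'}(t)
\end{equation*}
is non-negative on $\R$ and at most $\eta/2$ on $[-T,T]$.
\end{proposition}
\begin{proof}
Let $\delta=10^{-4}$ and introduce the variables
\begin{equation*}
y(a)=\delta\,\frac{1+\cosh L}{1+\cosh a},\qquad\xi=\frac{\cosh t-1}{\delta(1+\cosh L)}\geq0,
\end{equation*}
in which $\phi_a(t)=\log(1+y(a)\xi)$. The function $y$ decreases on $(0,\infty)$, with $y(L)=\delta$ and
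\begin{equation}
\label{eq-yT}
y(T)\geq\delta\,\ee^{L-T}/4\geq\ee^{2500}\rho^2.
\end{equation}
The intervals $I_j^*$ thus correspond to values of $a$ in $(T,L)$. Put $y_k=y(a_k)$, $S=\{k:a_k>L\}$ and $S_j=\{k:y_k\in I_j\}$ for $j\in J$. As $(\log y)'=-\tanh(a/2)$, the gaps $\log(y_k/y_{k+1})$ are at most $h$ for all $k$, and at least $h/2$ for $k\in S$. Consequently
\begin{equation}
\label{eq-counts}
|S_j|\geq\left\lfloor\frac{\rho}{12j}\right\rfloor\geq\frac{\rho}{24j},\qquad\sum_{k\in S}y_k\leq\frac{\delta}{1-\ee^{-h/2}}\leq3\rho\delta.
\end{equation}

We now let the points depend on a time $\tau\in[0,1]$, starting from $y_k(0)=y_k$. For $k\in S$ we put $y_k(\tau)=(1-\tau)y_k$. Choose independent random indices $i_j$, $j\in J$, with $i_j$ uniform on $S_j$, and write $\vec u(\tau)=(y_{i_j}(\tau))_{j\in J}$. The points with indices in the sets $S_j$ move according to the deterministic system
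\begin{equation}
\label{eq-flow}
\frac{\dd y_i(\tau)}{\dd\tau}=\sum_{k\in S}y_k\,\E\left[\mathbf 1_{\{i_j=i\}}\,\ell_j\big(y_k(\tau);\vec u(\tau)\big)\right],\qquad i\in S_j,\quad j\in J.
\end{equation}
All other points stay fixed. As long as $y_i(\tau)\in I_j^*$ for all $j$ and all $i\in S_j$, the right-hand side of this finite system is smooth. By Lemma~\ref{lemma-lagrange} and \eqref{eq-counts} its modulus is then at most $12\rho\delta/|S_j|\leq288\,\delta j<j/30$. No point can therefore reach the boundary of its interval $I_j^*$ by time one, and the solution exists on $[0,1]$. For $k\notin S$ we define $a_k'>0$ by $y(a_k')=y_k(1)$. These numbers are at most $L$, and those $a_k$ which are at most $T$ have not moved.

Fix $t$ and put $\psi(v)=\xi/(1+v\xi)$. The error of Lagrange interpolation for this function is
\begin{equation}
\label{eq-remainder}
\mathcal E(v;\vec u):=\psi(v)-\sum_{j\in J}\ell_j(v;\vec u)\,\psi(u_j)=\psi(v)\prod_{j\in J}\frac{(u_j-v)\xi}{1+u_j\xi}.
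\end{equation}
Indeed, for $\xi>0$ both sides, multiplied by $1+v\xi$, are polynomials in $v$ of degree at most $|J|$ which agree at the $u_j$ and at $-1/\xi$. For $0\leq v\leq\delta$ and $u_j\in I_j^*$, formula \eqref{eq-remainder} shows that $0\leq\mathcal E(v;\vec u)\leq\xi(\rho^2\xi)^{|J|}$. By \eqref{eq-flow},
\begin{equation*}
-\frac{\dd}{\dd\tau}\sum_{k\geq0}\log\big(1+y_k(\tau)\xi\big)=\sum_{k\in S}y_k\,\E\left[\mathcal E\big(y_k(\tau);\vec u(\tau)\big)\right],
\end{equation*}
where termwise differentiation is justified by \eqref{eq-counts}. Integrating over $\tau$, we obtain
\begin{equation*}
0\leq\Delta(t)\leq3\rho\delta\,\xi\,(\rho^2\xi)^{|J|}.
\end{equation*}
If $|t|\leq T$, then $\xi\leq1/y(T)$, so $\rho^2\xi\leq\ee^{-2500}$ by \eqref{eq-yT}. Since $|J|\geq\rho/50$, this gives $\Delta(t)\leq\eta/2$.
\end{proof}

The truncation has lowered the maxima in $[-T,T]$ by very small amounts. We restore their heights by adjusting the pairs with $a_k\leq T$.

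\begin{proposition}
\label{prop-lower}
There exists a vector $\vec p$ with $2\lfloor\rho L+1/2\rfloor$ entries, all with log-odds in $[-L,L]$, such that $g_{\vec p}$ has maximum $\rho/2$ and attains it at no fewer than $2\rho T-3$ points.
\end{proposition}
\begin{proof}
Let $N=\lfloor\rho T-1/2\rfloor$, so that $a_N\leq T$ and $1\leq N\leq\rho^2$. Define
\begin{equation*}
B_l(z)=\frac{z-\cosh lh}{z+\cosh a_l},\qquad B=\prod_{l=0}^NB_l,\qquad\omega_j=\frac{B}{B_j},\quad1\leq j\leq N.
\end{equation*}
We collect some estimates for these functions. First, $|B_l(z)|\leq1$ if $\re z\geq0$. Second, for real $z\geq\cosh a_N$ and $l\leq N$,
\begin{equation}
\label{eq-Bout}
B_l(z)\geq B_l(\cosh a_l)\geq\frac12\left(1-\frac{1}{\cosh(h/2)}\right)\geq\frac{1}{20\rho^2}.
\end{equation}
Next, for $x,x'\geq0$ we have
\begin{equation*}
\frac{|\cosh x-\cosh x'|}{\cosh x+\cosh x'}=\tanh\frac{|x-x'|}{2}\,\tanh\frac{x+x'}{2}\geq\tanh^2\frac{|x-x'|}{2}.
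\end{equation*}
The function $\log\coth(x/2)$ is convex and decreasing on $(0,\infty)$ with integral $\pi^2/4$, and hence
\begin{equation*}
\prod_{k\geq1}\coth^4(kh/2)\leq\prod_{k\geq0}\coth^4(a_k/2)\leq\ee^{\pi^2\rho}.
\end{equation*}
Because $\cosh a_l\leq\ee^{h/2}\cosh lh$, the last two displays give
\begin{equation}
\label{eq-Bnode}
|\omega_j(\cosh jh)|\geq\ee^{-Nh/2-\pi^2\rho}\geq\ee^{-11\rho}.
\end{equation}
For integers $k\geq0$ they also give $|B_l(-\cosh kh)|\leq\coth^2(|kh-a_l|/2)$, and so
\begin{equation}
\label{eq-Bneg}
|B(-\cosh kh)|\leq\ee^{10\rho},\qquad|\omega_j(-\cosh kh)|\leq\ee^{10\rho}.
\end{equation}

For $\vec c\in[-\eta,\eta]^N$ put
\begin{equation*}
R_{\vec c}(z)=\sum_{j=1}^Nc_j\,\frac{\omega_j(z)}{\omega_j(\cosh jh)}-\eta\,\ee^{12\rho}B(z),\qquad r_{\vec c}(t)=R_{\vec c}(\cosh t).
\end{equation*}
The function $r_{\vec c}$ is even, with $r_{\vec c}(0)=0$ and $r_{\vec c}(jh)=c_j$ for $1\leq j\leq N$. By \eqref{eq-Bnode} its modulus is at most $2\eta\ee^{12\rho}$ in the strip $|\im t|\leq1$, where $\re\cosh t\geq0$. Cauchy's estimates then show that
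\begin{equation}
\label{eq-r}
\max\left\{|r_{\vec c}(t)|,|r_{\vec c}'(t)|,|r_{\vec c}''(t)|\right\}\leq\ee^{-37\rho},\qquad t\in\R.
\end{equation}
Moreover, \eqref{eq-Bout} and \eqref{eq-Bnode} imply
\begin{equation}
\label{eq-rout}
r_{\vec c}(t)\leq\eta\left(20\rho^4\ee^{11\rho}-\ee^{12\rho}\right)B(\cosh t)\leq0,\qquad|t|\geq a_N.
\end{equation}

We check that the perturbation $\log(1+r_{\vec c})$ is produced by a change of parameters. The polynomial $\Pi(z)=\prod_{l=0}^N(z+\cosh a_l)$ alternates in sign at the points $-\cosh kh$, $0\leq k\leq N+1$. At these points $|R_{\vec c}|\leq2\eta\ee^{22\rho}<1$, by \eqref{eq-Bnode} and \eqref{eq-Bneg}. Hence $(1+R_{\vec c})\Pi$, which is a polynomial of degree at most $N+1$, has $N+1$ zeros $-\cosh a_l''$ with $lh<a_l''<(l+1)h\leq L$. Since $R_{\vec c}(1)=0$, it follows from \eqref{eq-pair} that
\begin{equation*}
\sum_{l=0}^N\phi_{a_l''}(t)=\sum_{l=0}^N\phi_{a_l}(t)+\log(1+r_{\vec c}(t)).
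\end{equation*}
Let $\vec p(\vec c)$ have the log-odds $\pm a_k''$ for $0\leq k\leq N$, and $\pm a_k'$ for those $k>N$ with $a_k\leq L$. This vector has the required length and range, and
\begin{equation*}
D_{\vec c}(t):=\Lambda_{\vec p(\vec c)}(t)-\frac{\rho t^2}{2}=\Theta(t)-\Delta(t)+\log(1+r_{\vec c}(t)).
\end{equation*}
By Lemma~\ref{lemma-theta} and Proposition~\ref{prop-truncate},
\begin{equation}
\label{eq-D}
D_{\vec c}(t)\leq r_{\vec c}(t)-\ee^{-20\rho}\dist(t,h\Z)^2,\qquad t\in\R.
\end{equation}
In view of \eqref{eq-rout}, $D_{\vec c}\leq0$ for $|t|\geq a_N$. The same is true for $|t|\leq a_0$, because \eqref{eq-r} gives $r_{\vec c}(t)\leq\ee^{-37\rho}t^2$. Also, \eqref{eq-r} and \eqref{eq-D} show that $D_{\vec c}$ is negative at each of the points $a_0,\ldots,a_N$.

It remains to treat the intervals $[a_{j-1},a_j]$, whose midpoints are $jh$. Define the continuous functions
\begin{equation*}
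\Phi_j(\vec c)=\max_{a_{j-1}\leq t\leq a_j}D_{\vec c}(t),\qquad1\leq j\leq N.
\end{equation*}
If $c_j=\eta$, then $\Phi_j(\vec c)\geq D_{\vec c}(jh)\geq\log(1+\eta)-\eta/2>0$. If $c_j=-\eta$, then \eqref{eq-r} and \eqref{eq-D} give
\begin{equation*}
\Phi_j(\vec c)\leq-\eta+\max_{x\geq0}\left(\ee^{-37\rho}x-\ee^{-20\rho}x^2\right)=-\ee^{-50\rho}+\tfrac14\ee^{-54\rho}<0.
\end{equation*}
By the Poincar\'e--Miranda theorem there is $\vec c$ for which all $\Phi_j$ vanish. The even function $D_{\vec c}$ is then non-positive on $\R$ and has a zero in each open interval $(a_{j-1},a_j)$, $1\leq j\leq N$. Thus $g_{\vec p(\vec c)}\leq\rho/2$, with equality at no fewer than $2N\geq2\rho T-3$ points.
\end{proof}

The two propositions on restricted parameters now combine to give the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We return to the notation $\rho=n/(2L)$. By assumption $\rho\geq\frac12\sqrt{n\log n}$. Since $1\leq M^*\leq M\leq n$, bounded values of $n$ are covered by enlarging $C$, and we may assume that $n$ is large.

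For $L\geq\log n$ the upper bound follows from Lemma~\ref{lemma-zeros} and Proposition~\ref{prop-upper}. At $L=\log n$ the term $(n-4\rho\log\rho)_+$ vanishes, so that $M=O(n/\log n)$. As $M$ is non-decreasing in $L$, we obtain $M=O(n/\log n)=O(\rho)$ for $L<\log n$ as well.

For the lower bound put $\rho'=\lfloor n/2\rfloor/L$ and $T=L-2\log\rho'-2600$. Then $\rho'$ is large, $L\leq\rho'\leq\rho$, and
\begin{equation*}
2\rho'T-3\geq n-4\rho\log\rho-5200\rho-4.
\end{equation*}
If $T<1$, this shows that $(n-4\rho\log\rho)_+=O(\rho)$, and the lower bound is trivial. If $T\geq1$, then \eqref{eq-standing} holds with $\rho'$ in place of $\rho$. Proposition~\ref{prop-lower} provides a vector with $2\lfloor n/2\rfloor$ entries in $[\eps,1-\eps]$ for which $g_{\vec p}$ has at least $2\rho'T-3$ global maxima, and \eqref{eq-main} follows.
\end{proof}

\end{document}
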